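# A SHORT PROOF OF THE BIAS AND GREEN'S FUNCTION BOUNDS FOR PSEUDO-SPLINE KERNELS

Claude

*Autonomous unpublished manuscript*

The bias theorem of Messer and Goldstein (1993) and their approximation of the spline Green's function are both derived from one integration by parts. For $f\in C^p[0,1]$ and derivatives of order at most $p$, the argument gives the leading term of the bias uniformly over the interval. This term determines the best asymptotic constant in the sup norm bound for fixed $f$, and shows that the published constant is too small for the derivative of order $p-1$ whenever $p\ge3$.

*AMS subject classifications.* 62G08, 34B27.
*Key words and phrases.* Kernel regression, equivalent kernel, boundary layer, Green's function.

## 1. Introduction.

A kernel estimate of a curve on $[0,1]$ loses part of its weight function near each endpoint, and unless the loss is made good the bias there is of too large an order. Suppose that $f$ has $p\ge1$ continuous derivatives and that we observe

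$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent errors of mean $0$ and variance $\sigma^2$. For this problem Messer and Goldstein (MG) (1993) proposed the pseudo-spline kernel $K_b(x,t)$, with bandwidth $0<b\le1$, whose boundary correction is built from the operator

$$Lh=h+(-1)^pb^{2p}h^{(2p)}. \tag{2}$$

Their main theorem, Theorem 3.1, bounds the bias over the whole interval. With a variance calculation it gives the integrated mean square error (Theorems 3.2 and 3.3). Their Theorem 4.1 shows that $K_b$ is exponentially close to the Green's function $G_b$ of a smoothing spline.

We give a simpler proof of the bias theorem, and prove the other three theorems as well. The idea is that $K_b$ recovers a function $h$ from $Lh$ with exponentially small error, provided the derivatives of $h$ of orders $p,\dots,2p-1$ are exponentially small at the endpoints. It remains only to choose $h$.

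1. A Taylor polynomial of $f$, corrected by one explicit term at each endpoint, gives a pointwise expansion of the bias. All three bounds of the bias theorem are read off from it.
2. The solution of the spline boundary value problem, together with an energy estimate, gives the bound on $K_b-G_b$. No formula for $G_b$ is needed.

By comparison, MG first derive an integral representation of the bias containing a double sum of boundary terms. They then argue separately for each bound. The integrated bound takes a splitting of the kernel, Parseval's relation and a truncation in frequency, and its refinement takes a further integration by parts. For the Green's function they construct $G_b$ and invert a $2p\times2p$ block system. None of these steps is needed for the corresponding results below.

The printed bias theorem requires three corrections. Its numerical constant is too small for $p\ge3$, its $o(1)$ terms must be allowed to depend on $f$, and the norm in its last assertion must be squared. Section 5 shows that each correction is necessary. All rates are retained under the original hypotheses, and our asymptotic constant for fixed $f$ is the best possible.

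Several authors have studied related kernels. Rice and Rosenblatt (1983) analyzed the boundary bias of the cubic spline, Silverman (1984) its equivalent kernel, and Messer (1991) the case $p=2$ of $K_b$. Wang, Shen and Ruppert (2009) treat a similar boundary value problem by block matrices. Xiao, Li, Apanasovich and Ruppert (2012) express the boundary bias of a penalized spline as a moment of a boundary kernel. Eggermont and LaRiccia (2006, Lemma 6) give a brief proof of the $O(b^p)$ bound for $G_b$, which rests on estimates for its derivatives proved elsewhere. We know of no earlier proof of the full bias theorem for $K_b$ besides the argument in MG.

Our tools are classical. The integration by parts is Green's formula, and the endpoint cancellation it uses also underlies Lemma 6.2 of MG. Repairing boundary conditions with decaying solutions is the boundary layer method of Vishik and Lyusternik (1957). The energy estimate with a scaled Sobolev inequality follows Eggermont and LaRiccia (2006, Section 2). The simplification comes from the two choices of $h$.

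The kernel is defined in Section 2, and the theorems are stated in Sections 3 and 4, numbered as in MG. Section 5 discusses constants. The proofs are in Section 6; they use neither Section 5 nor any result of MG.

## 2. Definition of the kernel.

**2.1. The general case.** For $0\le j<p$ put

$$\theta_j=\frac{(2j+1)\pi}{2p},\qquad \lambda_j=ie^{i\theta_j},\qquad \gamma=\sin\frac{\pi}{2p}.$$

Then $\operatorname{Re}\lambda_j=-\sin\theta_j\le-\gamma$, and the numbers $\lambda_j^2$ are the $p$ distinct $p$th roots of $(-1)^{p+1}$. The interior part of the kernel is

$$k(t)=-\frac1{2p}\sum_{j=0}^{p-1}\lambda_je^{\lambda_j|t|}. \tag{3}$$

For $p\le m<2p$, let $\phi_m$ be the linear combination of $e^{\lambda_0t},\dots,e^{\lambda_{p-1}t}$ with

$$\phi_m^{(l)}(0)=\delta_{lm},\qquad p\le l<2p. \tag{4}$$

It exists and is unique by Vandermonde's determinant. The functions $k$ and $\phi_m$ are real, since conjugation permutes the $\lambda_j$. For $x,t\ge0$ let

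$$R(x,t)=-\sum_{m=p}^{2p-1}(-1)^mk^{(m)}(x)\phi_m(t), \tag{5}$$

where derivatives of $k$ at $0$ are taken from the right. The kernel of MG is

$$K_b(x,t)=\frac1b\left\{k\Big(\frac{x-t}b\Big)+R\Big(\frac xb,\frac tb\Big)+R\Big(\frac{1-x}b,\frac{1-t}b\Big)\right\}. \tag{6}$$

Its bias will be described by the function

$$w_b(x)=\phi_p\Big(\frac xb\Big)+(-1)^p\phi_p\Big(\frac{1-x}b\Big).$$

**2.2. The first three orders.** One checks from (4) that

$$\phi_p(t)=\begin{cases}-e^{-t},&p=1,\\[2pt] \sqrt2\,e^{-t/\sqrt2}\cos\big(t/\sqrt2+\pi/4\big),&p=2,\\[2pt] -e^{-t}+(2/\sqrt3)\,e^{-t/2}\sin\big(\sqrt3\,t/2\big),&p=3.\end{cases}$$

## 3. Bias and variance of the kernel.

Throughout, $0<b\le1$. We write $K_b^{(\nu,j)}=\partial_x^\nu\partial_t^jK_b$ for $x\ne t$, and use either one-sided value when $x=t$. Norms are taken on $[0,1]$, and $\|f\|=\sum_{l=0}^p\|f^{(l)}\|_\infty$. The constants $C$, and those implied by $O(\cdot)$, depend only on $p$ and the orders of differentiation. For $0\le\nu\le p$ define

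$$B_bf(x)=\int_0^1K_b^{(\nu,0)}(x,t)f(t)\,dt-f^{(\nu)}(x),\qquad A_{p,\nu}=\sup_{s\ge0}|\phi_p^{(\nu)}(s)|.$$

**THEOREM 3.1.** *Let $f\in C^p[0,1]$ and $0\le\nu\le p$, and let $\omega$ be the modulus of continuity of $f^{(p)}$. For all $x\in[0,1]$ and $0<b\le1$,*

$$\big|B_bf(x)+b^pf^{(p)}(x)\,w_b^{(\nu)}(x)\big|\le Cb^{p-\nu}\{\omega(b)+b\|f\|\}. \tag{7}$$

*In particular $\|B_bf\|_\infty\le Cb^{p-\nu}\|f\|$, and as $b\to0$ with $f$ fixed,*

$$\|B_bf\|_\infty\le A_{p,\nu}\,b^{p-\nu}\|f\|\,(1+o(1)), \tag{8}$$

$$\int_0^1(B_bf)^2\,dx=o\big(b^{2(p-\nu)}\big). \tag{9}$$

*If in addition $f^{(p+1)}$ exists and $\|f^{(p+1)}\|_\infty\le\|f\|$, then*

$$\int_0^1(B_bf)^2\,dx\le Cb^{2(p-\nu)+1}\|f\|^2. \tag{10}$$

The variance involves the integrals

$$V_s=\frac1{2\pi}\int_{-\infty}^\infty\frac{\xi^{2s}}{(1+\xi^{2p})^2}\,d\xi,\qquad s=0,1,\dots,$$

which are finite exactly when $s<2p$.

**THEOREM 3.2.** *If $s=\nu+j<2p$, then*

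$$\int_0^1\!\!\int_0^1K_b^{(\nu,j)}(x,t)^2\,dt\,dx=\frac{V_s}{b^{2s+1}}(1+O(b)),\qquad V_s=\frac{2p-2s-1}{4p^2\sin\{(2s+1)\pi/2p\}}.$$

**THEOREM 3.3.** *In the model* (1), *fix $f\in C^p[0,1]$ and $0\le\nu\le p$, and put*

$$\hat f_\nu(x)=\frac1n\sum_{i=1}^ny_iK_b^{(\nu,0)}(x,i/n).$$

*If $b\to0$ and $nb^{p+1}\to\infty$, then*

$$\int_0^1\big(E\hat f_\nu-f^{(\nu)}\big)^2dx=o\big(b^{2(p-\nu)}\big),\qquad \int_0^1\operatorname{Var}\hat f_\nu\,dx=\frac{\sigma^2V_\nu}{nb^{2\nu+1}}\Big\{1+O\Big(b+\frac1{nb}\Big)\Big\}.$$

REMARK. MG assume the stronger condition $nb^{p+2}\to\infty$.

## 4. Comparison with the Green's function.

For continuous $f$, the continuous analogue of the smoothing spline is the solution of

$$Lh=f,\qquad h^{(l)}(0)=h^{(l)}(1)=0,\quad p\le l<2p. \tag{11}$$

Multiplying by $h$ and integrating by parts gives

$$\int_0^1\{h^2+b^{2p}(h^{(p)})^2\}\,dt=\int_0^1fh\,dt. \tag{12}$$

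So zero is not an eigenvalue of this self-adjoint problem, which therefore has a Green's function [Coddington and Levinson (1955), Chapter 7]. That is, its unique solution is $h(x)=\int_0^1G_b(x,t)f(t)\,dt$, where $G_b$ and its $x$-derivatives up to order $2p-2$ are continuous on $[0,1]^2$. We use nothing else about $G_b$.

**THEOREM 4.1.** *For $0<b\le1$, the difference $K_b-G_b$ is infinitely differentiable in $x$, and for every $\nu\ge0$,*

$$\sup_{0\le x,t\le1}\big|\partial_x^\nu(K_b-G_b)(x,t)\big|\le Cb^{-\nu-1}e^{-\sin(\pi/2p)/b}.$$

## 5. Numerical constants.

MG state (8) with

$$S_p=\frac1p\sum_{j=0}^{p-1}\frac1{\sin\theta_j}$$

in place of $A_{p,\nu}$, and by their convention $o(1)$ terms are free of $f$. They state (10) with $\|f\|$ in place of $\|f\|^2$. The square is required because the left side of (10) is quadratic in $f$. We now account for the other two differences.

**5.1. The best constant for fixed $f$.** By (7), for each $s\ge0$,

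$$b^{\nu-p}B_bf(bs)\to-f^{(p)}(0)\,\phi_p^{(\nu)}(s)\qquad\text{as }b\to0.$$

For $f(t)=e^{-at}$ the ratio $|f^{(p)}(0)|/\|f\|$ tends to $1$ as $a\to\infty$. Hence no constant smaller than $A_{p,\nu}$ can serve in (8).

Section 2.2 gives $A_{1,\nu}\le1=S_1$ and $A_{2,\nu}\le\sqrt2=S_2$. Thus for $p\le2$, (8) holds with the published constant.

For $p=3$ and $\nu=2$, take $f(t)=e^{-10t}$. Since $\phi_3''(0)=-2$,

$$b^{-1}|B_bf(0)|\to2000,\qquad\text{whereas}\qquad S_3\|f\|=\tfrac53\cdot1111<1852.$$

The published constant fails in the same way for every $p\ge3$. Let $P(z)=\prod_j(z-\lambda_j)$. The operator $P(d/dt)$ annihilates $\phi_p^{(p-1)}$, so (4) gives $P(0)\phi_p^{(p-1)}(0)+P'(0)=0$. Therefore

$$A_{p,p-1}\ge\Big|\frac{P'(0)}{P(0)}\Big|=\Big|\sum_j\lambda_j^{-1}\Big|=\sum_j\sin\theta_j=\frac1\gamma>S_p.$$

The last inequality holds because $\sin\theta_j\ge\gamma$, strictly when $0<j<p-1$.

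**5.2. Dependence on $f$.** If its $o(1)$ is free of $f$, the published form of (8) fails for $p\le2$ as well. Take $\nu=p$, $f(t)=e^{-10t}$ and $x=0.01$. Then $|f^{(p)}(x)|>0.81\|f\|$, and $B_bf(x)\to0$ by (7). For each $b$, alter $f^{(p)}$ continuously on a short interval so as to replace its value at $x$ by the negative, keeping its sup norm and the derivatives at $0$. If the interval is short enough, $\|f\|$ and the integral in $B_bf(x)$ change arbitrarily little. For small $b$ the altered function therefore has $|B_bf(x)|>1.6\|f\|$, while $S_p\le\sqrt2$. Theorem 3.1 does give a bound uniform in $f$, with a constant $C$ whose best value we do not determine.

Nor can the right side of (9) be $C(f)b^{2(p-\nu)}\epsilon(b)$ with $\epsilon(b)\to0$ free of $f$. By the uniform boundedness principle, (9) would then hold uniformly over $\|f\|\le p+1$. But $f_b(t)=b^p\cos(t/b)$ lies in this ball and satisfies $Lf_b=2f_b$. Lemma 6.1 with $h=f_b$, together with (13) below, gives

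$$b^{\nu-p}B_bf_b(x)=-\tfrac12\cos^{(\nu)}(x/b)+O\big(e^{-\gamma x/b}+e^{-\gamma(1-x)/b}\big),$$

whose integrated square tends to $1/8$.

## 6. Proofs of the theorems.

We need two facts that come directly from the definitions. First, each derivative of $k$ or $\phi_m$ is $O(e^{-\gamma t})$ for $t>0$, so each derivative of $R$ is $O(e^{-\gamma(x+t)})$. On the unit square both $x+t$ and $2-x-t$ are at least $|x-t|$. Hence

$$|K_b^{(\nu,j)}(x,t)|\le Cb^{-\nu-j-1}e^{-\gamma|x-t|/b}. \tag{13}$$

Second, by (3) the jump of $k^{(l)}$ at $0$ is zero for even $l$ and $-p^{-1}\sum_j\lambda_j^{l+1}$ for odd $l$. Summing powers of the roots $\lambda_j^2$ gives

$$k^{(l)}(0+)-k^{(l)}(0-)=\begin{cases}0,&l<2p-1,\\(-1)^p,&l=2p-1.\end{cases} \tag{14}$$

In particular $k,\dots,k^{(p-1)}$ are Lipschitz. So for continuous $f$, the integral $\int_0^1K_b(x,t)f(t)\,dt$ has $p$ continuous derivatives on $[0,1]$, which may be taken under the integral sign.

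**LEMMA 6.1.** *For $h\in C^{2p}[0,1]$ and $x\in[0,1]$,*

$$\int_0^1K_b(x,t)Lh(t)\,dt-h(x)=\sum_{z\in\{0,1\}}\sum_{l=0}^{2p-1}a_{z,l}(x)\,b^lh^{(l)}(z), \tag{15}$$

*where $a_{z,l}(x)=(-1)^{p+l+z}b^{2p-l}K_b^{(0,2p-1-l)}(x,z)$ for $0<x<1$. These coefficients extend smoothly to $[0,1]$, and for every $\nu\ge0$,*

$$b^\nu|a_{z,l}^{(\nu)}(x)|\le\begin{cases}Ce^{-\gamma/b},&l<p,\\ C,&l\ge p.\end{cases} \tag{16}$$

PROOF. By continuity we may take $0<x<1$. Put $u(t)=K_b(x,t)$ and

$$W=(-1)^{p+1}b^{2p}\sum_{l=0}^{2p-1}(-1)^lu^{(2p-1-l)}h^{(l)}.$$

For $t\ne x$ we have $Lu=0$, and so $W'$ telescopes to $uLh$. By (14), $W$ jumps by $-h(x)$ at $t=x$. Thus the left side of (15) is $W(1)-W(0)$, which is the right side.

Smoothness is clear from (6), and the second bound in (16) follows from (13). For the first, let $m=2p-1-l\ge p$. By (4) and (5), $R^{(0,m)}(s,0)=-(-1)^mk^{(m)}(s)$. So the contributions of the first two terms of (6) cancel, leaving

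$$a_{0,l}(x)=\pm R^{(0,m)}\Big(\frac{1-x}b,\frac1b\Big).$$

This proves the bound for $z=0$. The symmetry $K_b(1-x,1-t)=K_b(x,t)$ gives it for $z=1$. □

PROOF OF THEOREM 3.1. Fix $x_0\in[0,1]$. Let $q$ be the Taylor polynomial of $f$ of degree $p$ at $x_0$, and take

$$h=q-b^pf^{(p)}(x_0)\,w_b.$$

Then $Lh=q$, because $Lq=q$ and $Lw_b=0$. At either endpoint $z$, and for $p\le l<2p$, we have $q^{(l)}(z)=\delta_{lp}f^{(p)}(x_0)$, while (4) gives $b^lw_b^{(l)}(z)=\delta_{lp}+O(e^{-\gamma/b})$. Therefore

$$b^l|h^{(l)}(z)|\le\begin{cases}C\|f\|,&l<p,\\ Ce^{-\gamma/b}\|f\|,&p\le l<2p.\end{cases}$$

In view of (16), every term on the right of (15) has one exponentially small factor. Differentiate (15) $\nu$ times in $x$ and then set $x=x_0$. Since $e^{-\gamma/b}\le Cb^{p+1}$,

$$\int_0^1K_b^{(\nu,0)}(x_0,t)q(t)\,dt=f^{(\nu)}(x_0)-b^pf^{(p)}(x_0)w_b^{(\nu)}(x_0)+O\big(b^{p-\nu+1}\|f\|\big).$$

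With $v=|t-x_0|/b$, Taylor's theorem gives

$$|f(t)-q(t)|\le(bv)^p\omega(bv)\le b^pv^p(1+v)\,\omega(b).$$

By (13), replacing $q$ by $f$ therefore changes the integral by at most

$$Cb^{p-\nu}\omega(b)\int_0^\infty v^p(1+v)e^{-\gamma v}\,dv.$$

This proves (7).

One of $x$ and $1-x$ is at least $1/2$, so $b^\nu|w_b^{(\nu)}(x)|\le A_{p,\nu}+Ce^{-\gamma/(2b)}$. The decay of $\phi_p$ also gives $\int_0^1(b^\nu w_b^{(\nu)})^2dx\le Cb$. Hence (7) yields

$$\|B_bf\|_\infty\le b^{p-\nu}\{(A_{p,\nu}+Cb)\|f\|+C\omega(b)\},$$

$$\int_0^1(B_bf)^2dx\le Cb^{2(p-\nu)}\{b\|f\|^2+\omega(b)^2\}.$$

We always have $\omega(b)\le2\|f\|$ and $\omega(b)\to0$, and under the additional hypothesis $\omega(b)\le b\|f\|$. The remaining assertions follow. □

PROOF OF THEOREM 3.2. Write $K_b^{(\nu,j)}=T+U$, where $T=(-1)^jb^{-s-1}k^{(s)}((x-t)/b)$ and

$$|U|\le Cb^{-s-1}\{e^{-\gamma(x+t)/b}+e^{-\gamma(2-x-t)/b}\}.$$

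Over the unit square, $\iint|2TU+U^2|\le Cb^{-s-1}\iint|U|\le Cb^{-2s}$, and

$$b^{2s+1}\iint T^2=\int_{-\infty}^\infty(1-b|v|)_+\,k^{(s)}(v)^2\,dv=\int_{-\infty}^\infty k^{(s)}(v)^2\,dv+O(b).$$

By (3) and (14), $k+(-1)^pk^{(2p)}$ is the unit mass at $0$, so $k$ has Fourier transform $(1+\xi^{2p})^{-1}$. The last integral is then $V_s$ by Parseval's relation. Finally, with $\alpha=(2s+1)/2p$, the substitution $y=\xi^{2p}$ gives

$$V_s=\frac1{2p\pi}\int_0^\infty\frac{y^{\alpha-1}}{(1+y)^2}\,dy=\frac{\Gamma(\alpha)\Gamma(2-\alpha)}{2p\pi}=\frac{1-\alpha}{2p\sin\pi\alpha}.\qquad\square$$

PROOF OF THEOREM 3.3. The average of a function over the points $i/n$ differs from its integral by at most $1/n$ times its total variation. The function $F=K_b^{(\nu,0)}(x,\cdot)$ has at most one jump, so by (13) its sup norm and total variation are both $O(b^{-\nu-1})$. Applying the quadrature bound to $Ff$ and $F^2$ gives, uniformly in $x$,

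$$E\hat f_\nu(x)-f^{(\nu)}(x)=B_bf(x)+O\Big(\frac{\|f\|}{nb^{\nu+1}}\Big),\qquad \operatorname{Var}\hat f_\nu(x)=\frac{\sigma^2}n\Big\{\int_0^1F^2dt+O\Big(\frac1{nb^{2\nu+2}}\Big)\Big\}.$$

The first error is $o(b^{p-\nu})$ because $nb^{p+1}\to\infty$. Now apply (9) and Theorem 3.2. □

PROOF OF THEOREM 4.1. Let $h$ solve (11). The terms of (15) with $l\ge p$ then vanish. Since $f$ is an arbitrary continuous function, (15) says that

$$K_b(x,t)-G_b(x,t)=\sum_{z\in\{0,1\}}\sum_{l<p}a_{z,l}(x)\,b^lG_b^{(l,0)}(z,t).$$

By (16) it suffices to show that $b^l|G_b^{(l,0)}(z,t)|\le C/b$ for $l<p$. By duality this follows if, for every continuous $f$,

$$M:=\max_{l<p}b^l\|h^{(l)}\|_\infty\le Cb^{-1}\|f\|_1. \tag{17}$$

We use Sobolev's inequality $\|g^{(l)}\|_\infty\le C(\|g\|_2+\|g^{(p)}\|_2)$, valid for $g\in C^p[0,1]$ and $l<p$. To verify it, write $g=Q+r$, with $Q$ the Taylor polynomial of degree $p-1$ at $0$. Then $\|r^{(l)}\|_\infty\le\|g^{(p)}\|_2$, and $\|Q^{(l)}\|_\infty\le C\|Q\|_2\le C(\|g\|_2+\|r\|_\infty)$ by the equivalence of norms in finite dimensions.

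Apply this inequality to $g(s)=h(c+bs)$ for each $c\in[0,1-b]$. With (12) we obtain

$$bM^2\le C\int_0^1\{h^2+b^{2p}(h^{(p)})^2\}\,dt=C\int_0^1fh\,dt\le CM\|f\|_1,$$

which gives (17). □
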